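# Combinatorial Distribution Shift Without Factor Recovery: A Short Proof of the Main Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchowitz, Gupta and Zhang (2023) bound the test risk of a bilinear predictor that is trained on three blocks of a product space and evaluated on a fourth. The ground truth may have infinite rank and a slowly decaying spectrum. We give a one-page proof of their main risk bound, based on an exact identity for the error on the unseen block. The resulting bound is stronger: it contains no powers of the rank and no spectral tails, and it needs no smallness assumption.

The theorem as originally printed omits a first-order term and misstates a conditioning threshold. We show that both corrections are necessary, and we recover the printed risk inequality whenever it holds on the three observed blocks. We also give short proofs of the accompanying SVD perturbation bound and learning guarantees.

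## 1 Introduction

Suppose that a label depends on two features $x$ and $y$, and that the test data pair values of $x$ and $y$ which never occur together in training. Simchowitz, Gupta and Zhang [SGZ23] call this *combinatorial distribution shift*. They show that extrapolation is possible when the regression function has the form $\langle f^\star(x),g^\star(y)\rangle$. Their central result is a deterministic meta-theorem, the Main Risk Bound [SGZ23, Theorem 2], from which their statistical guarantees follow.

**Matrix completion and factor recovery.** With finitely many feature values, the task is to fill in the bottom-right block of a matrix from the other three. For exactly low-rank matrices, this can be analyzed by perturbing a pseudoinverse [SSXY20, NGSZA23]. To handle gradual spectral decay, [SGZ23] show that the learned embeddings approximate $f^\star$ and $g^\star$ after balancing and rotation. That route requires an SVD perturbation theorem, a partition of the spectrum, blockwise Procrustes estimates, and a limiting argument from matrices to distributions.

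We never compare the learned embeddings with the true ones, so none of these steps is needed. Our argument is closest to the perturbation theory of CUR decompositions [GTZ97, HH21]; see Appendix A.

**Contributions.** Theorems 1–4 carry the numbers of their counterparts in [SGZ23]. No result of that paper is used in our proofs.

- Theorem 2 bounds the test risk by a multiple of $\varepsilon^2+\varepsilon^4/\hat\sigma^2$. Here $\varepsilon^2$ is the largest risk on an observed block, and $\hat\sigma$ is the $r$-th singular value of the rank-$r$ predictor on the top-left block. Both terms are necessary. Section 4 contains the whole proof.
- Theorem 3 improves the approximation error of single-stage empirical risk minimization (ERM) from $r^{6-2\gamma}$ to $r^{-2\gamma}$ when the spectrum decays like $i^{-1-\gamma}$. This removes the restriction $\gamma>3$.
- Theorem 4 rederives the guarantee for double-stage ERM, without perturbation theory for the balancing operator.

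### 1.1 The relative-gap bound for the truncated SVD

The original proof rests on a perturbation bound for truncated SVDs. We need it only for Theorem 4, and it also has a proof of a few lines (Appendix B).

**Theorem 1.** *Let $M,\hat M$ be Hilbert–Schmidt operators between the same spaces, for example matrices of the same size. Suppose that $\sigma_k(M)>0$ and $\delta_k:=1-\sigma_{k+1}(M)/\sigma_k(M)>0$. Then any rank-$k$ truncated SVDs satisfy*
$$\|\hat M_{[k]}-M_{[k]}\|_F\le \frac{2}{\delta_k}\,\|\hat M-M\|_F .$$

In [SGZ23, Theorem 1] the constant is $9/(1-\eta)$, under the extra hypothesis $\|\hat M-M\|_{\rm op}\le\eta\,\delta_k\sigma_k(M)$.

### 1.2 Overview of the proof and notation

The covariance assumption of [SGZ23] says that the second block of rows of the ground truth is a bounded linear image of the first block, and likewise for the columns. We measure how far the learned predictor is from obeying these same two relations. Each defect can be read off from the observed errors. The unseen error is then a linear combination of the observed errors plus the product of the two defects.

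**Notation.** Hilbert spaces are real, $\top$ denotes the adjoint, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. We write $\lesssim_\star$ for inequality up to a factor polynomial in the constants $\kappa_{\rm trn},\kappa_{\rm tst},\kappa_{\rm cov},\kappa_{\rm apx}\ge1$ below.

We use three textbook facts freely:

- The Hilbert–Schmidt norm of an integral operator is the $L^2$ norm of its kernel.
- $\|ST\|_F\le\|S\|_{\rm op}\|T\|_F\le\|S\|_F\|T\|_F$.
- Weyl's inequality: $|\sigma_i(S)-\sigma_i(T)|\le\|S-T\|_{\rm op}$.

## 2 Problem Formulation

The setting is that of [SGZ23]. There are distributions $\mathcal D_{\rm train}$ and $\mathcal D_{\rm test}$ of triples $(x,y,z)\in\mathcal X\times\mathcal Y\times\mathbb R$.

**Assumption 2.1 (Bilinearity).** There are maps $f^\star,g^\star$ into a Hilbert space $\mathcal H$ such that $\mathbb E[z\mid x,y]=h^\star(x,y):=\langle f^\star(x),g^\star(y)\rangle$ under both distributions.

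**Assumption 2.2 (Coverage).** There are distributions $\mathcal D_{\mathcal X,i}$ and $\mathcal D_{\mathcal Y,j}$, for $i,j\in\{1,2\}$, whose products $\mathcal D_{i\otimes j}$ satisfy the following inequalities of measures on $\mathcal X\times\mathcal Y$:
$$\mathcal D_{i\otimes j}\le\kappa_{\rm trn}\mathcal D_{\rm train}\ \text{ for }(i,j)\ne(2,2),\qquad \mathcal D_{\rm test}\le\kappa_{\rm tst}\sum_{i,j}\mathcal D_{i\otimes j}.$$

**Assumption 2.3 (Covariance domination).**
$$\mathbb E_{\mathcal D_{\mathcal X,2}}[f^\star f^{\star\top}]\preceq\kappa_{\rm cov}\,\mathbb E_{\mathcal D_{\mathcal X,1}}[f^\star f^{\star\top}],\qquad \mathbb E_{\mathcal D_{\mathcal Y,2}}[g^\star g^{\star\top}]\preceq\kappa_{\rm cov}\,\mathbb E_{\mathcal D_{\mathcal Y,1}}[g^\star g^{\star\top}].$$

**Assumption 2.4 (Balance).** $\mathbb E_{\mathcal D_{\mathcal X,1}}[f^\star f^{\star\top}]=\mathbb E_{\mathcal D_{\mathcal Y,1}}[g^\star g^{\star\top}]=:\Sigma^\star$, and this operator is trace class.

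Let $\sigma_1^\star\ge\sigma_2^\star\ge\cdots$ be the eigenvalues of $\Sigma^\star$, and let $P_k^\star$ project onto $k$ leading eigenvectors. Put
$$h_k^\star:=\langle P_k^\star f^\star,P_k^\star g^\star\rangle,\qquad \mathsf{tail}_a(k):=\sum_{i>k}(\sigma_i^\star)^a .$$

**Assumptions for learning.** The main theorem does not use the remaining three assumptions.

**Assumption 2.5 (Approximation).** For all $k$, $\mathbb E_{\mathcal D_{\rm train}}(h_k^\star-h^\star)^2\le\kappa_{\rm apx}\,\mathbb E_{\mathcal D_{1\otimes1}}(h_k^\star-h^\star)^2$.

**Assumption 2.6 (Function classes).** For each $k$ there are finite classes $\mathcal F_k,\mathcal G_k$ of maps into the ball of radius $B$ in $\mathbb R^k$, with $h_k^\star=\langle f,g\rangle$ for some $(f,g)\in\mathcal F_k\times\mathcal G_k$. The numbers $\mathcal M_k:=\log|\mathcal F_k||\mathcal G_k|$ are nondecreasing. Moreover $|h^\star|\le B^2$, and $|z|\le B^2$ almost surely under $\mathcal D_{\rm train}$.

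**Assumption 2.7 (Decay).** For some $C,\gamma>0$ we have $\sigma_i^\star\le\psi(i)$, where either $\psi(i)=Ci^{-1-\gamma}$ or $\psi(i)=Ce^{-\gamma i}$.

## 3 Algorithms and Main Results

**Additional notation.** The risk of a predictor $h$ is $\mathcal R(h;\mathcal D):=\mathbb E_{\mathcal D}(h-h^\star)^2$, and $\|\cdot\|_{1\otimes1}$ is the norm of $L^2(\mathcal D_{1\otimes1})$. By *$\mathbb R^r$-embeddings* we mean maps $\hat f:\mathcal X\to\mathbb R^r$ and $\hat g:\mathcal Y\to\mathbb R^r$ with finite second moments
$$F:=\mathbb E_{\mathcal D_{\mathcal X,1}}[\hat f\hat f^\top],\qquad G:=\mathbb E_{\mathcal D_{\mathcal Y,1}}[\hat g\hat g^\top].$$
For such embeddings, set
$$\hat h:=\langle\hat f,\hat g\rangle,\qquad \hat\sigma:=\sigma_r(F^{1/2}G^{1/2}),\qquad \varepsilon^2:=\max_{(i,j)\ne(2,2)}\mathcal R(\hat h;\mathcal D_{i\otimes j}).$$

### 3.1 The meta-theorem

**Definition 3.1** ([SGZ23]). For $\alpha\ge1$, the embeddings are *$\alpha$-conditioned* if $\hat\sigma^2\ge(\sigma_r^\star)^2/\alpha$. They are *$(\epsilon_{\rm trn},\epsilon_{1\otimes1})$-accurate* if $\mathcal R(\hat h;\mathcal D_{\rm train})\le\epsilon_{\rm trn}^2$ and $\inf_{k\ge r}\|\hat h-h_k^\star\|_{1\otimes1}\le\epsilon_{1\otimes1}$.

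**Theorem 2 (Main risk bound).** *Under Assumptions 2.1–2.4, let $(\hat f,\hat g)$ be $(\epsilon_{\rm trn},\epsilon_{1\otimes1})$-accurate $\mathbb R^r$-embeddings.*

*(a) If $\hat\sigma>0$, then*
$$\mathcal R(\hat h;\mathcal D_{\rm test})\le32\,\kappa_{\rm tst}\kappa_{\rm cov}^2\Big(\varepsilon^2+\frac{\varepsilon^4}{\hat\sigma^2}\Big).\tag{3.1}$$
*In particular, if the embeddings are $\alpha$-conditioned and $\sigma_r^\star>0$, then*
$$\mathcal R(\hat h;\mathcal D_{\rm test})\lesssim_\star\epsilon_{\rm trn}^2+\frac{\alpha\,\epsilon_{\rm trn}^4}{(\sigma_r^\star)^2}.\tag{3.2}$$

*(b) We have $\hat\sigma\ge\sigma_r^\star-\epsilon_{1\otimes1}$. Hence the embeddings are $\alpha$-conditioned whenever $\epsilon_{1\otimes1}\le(1-\alpha^{-1/2})\sigma_r^\star$.*

**Comparison with the printed statement.** Under the hypotheses of (3.2) and the further condition $r\le\sigma_1^\star/(40\epsilon_{1\otimes1})$, [SGZ23, Theorem 2] asserts that $\mathcal R(\hat h;\mathcal D_{\rm test})\lesssim_\star\Phi$, where
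$$\Phi:=r^4\epsilon_{1\otimes1}^2+\alpha r^2(\sigma_{r+1}^\star)^2+\mathsf{tail}_1(r)^2+\alpha\,\frac{r^6\epsilon_{1\otimes1}^4+\epsilon_{\rm trn}^4+\mathsf{tail}_2(r)^2}{(\sigma_r^\star)^2}.$$

In this generality the assertion is false (Example 1). The slip occurs in the last step of the original proof. Proposition 4.1 there produces a term $S^2/\min\{\hat\sigma^2,S\}=\max\{S^2/\hat\sigma^2,S\}$, where $S$ includes the training risk, and only the first branch is carried forward. Keeping both branches gives the bound $\epsilon_{\rm trn}^2+\Phi$. Inequality (3.2) implies this bound, and uses only one of the six terms of $\Phi$.

The correction loses nothing. By (3.1) and $\varepsilon^2\le\kappa_{\rm trn}\epsilon_{\rm trn}^2$,
$$\mathcal R(\hat h;\mathcal D_{\rm test})\lesssim_\star\varepsilon^2+\Phi .$$
So the printed inequality follows whenever $\varepsilon^2\lesssim_\star\Phi$. This condition is also necessary for the inequality to hold for all admissible test distributions, since each observed block is one.

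The condition holds, for instance, if $\epsilon_{\rm trn}\le r^2\epsilon_{1\otimes1}$. It also holds under gradual decay, in the sense that $\sigma_{r+1}^\star\ge\sigma_r^\star/(\alpha r)$, because AM–GM gives $\Phi\ge2\alpha r(\sigma_{r+1}^\star/\sigma_r^\star)\,\epsilon_{\rm trn}^2$.

The printed theorem also says that $\epsilon_{1\otimes1}^2\le(1-\alpha^{-1})(\sigma_r^\star)^2$ implies $\alpha$-conditioning. Example 2 refutes this and shows that the threshold in (b) is sharp. Under the printed hypothesis, (b) gives $4\alpha^2$-conditioning, since $1-\sqrt{1-1/\alpha}\ge1/(2\alpha)$.

### 3.2 Single-stage empirical risk minimization

Fix $\delta\in(0,1)$ and write $\ell_k:=\mathcal M_k+\log(2/\delta)$. The next two theorems are proved in Appendix C.

**Theorem 3.** *Suppose Assumptions 2.1–2.6 hold and $\sigma_r^\star>0$. Let $(\hat f,\hat g)\in\mathcal F_r\times\mathcal G_r$ minimize the squared loss on $n$ independent training samples. With probability at least $1-\delta$, if $(\hat f,\hat g)$ are $\alpha$-conditioned, then*
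$$\mathcal R(\hat h;\mathcal D_{\rm test})\lesssim_\star\alpha\,\mathsf{tail}_1(r)^2+\frac{B^4\ell_r}{n}+\frac{\alpha}{(\sigma_r^\star)^2}\Big(\frac{B^4\ell_r}{n}\Big)^2 .$$
*Under Assumption 2.7, $\mathsf{tail}_1(r)^2$ is at most $C^2\gamma^{-2}r^{-2\gamma}$ or $C^2\gamma^{-2}e^{-2\gamma r}$, respectively.*

### 3.3 Double-stage empirical risk minimization

The following algorithm of [SGZ23] enforces good conditioning. It takes ranks $p\ge q$ and a threshold $\tau>0$; their names for $q$ and $\tau$ are $r_{\rm cut}$ and $\sigma_{\rm cut}$. It needs unlabeled samples from $\mathcal D_{1\otimes1}$, and all samples are independent. Set $\lambda=q^4$ and $\mu=B^2/n_1$.

1. Let $(\tilde f,\tilde g)\in\mathcal F_p\times\mathcal G_p$ minimize the squared loss on $n_1$ training samples.
2. Form the empirical second-moment matrices of $\tilde f$ and $\tilde g$ on $n_2$ samples from $\mathcal D_{1\otimes1}$. Add $\mu I$ to each, and call the results $X$ and $Y$.
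3. Put $W=X^{1/2}(X^{1/2}YX^{1/2})^{-1/2}X^{1/2}$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma=W^{1/2}YW^{1/2}$, padded with zeros. Let $\hat r$ be the largest $i\le q$ with $s_i\ge\tau$ and $s_{i+1}\le(1-1/q)s_i$. With $P$ the projection onto the top $\hat r$ eigenvectors of $\Sigma$, set $Q=W^{-1/2}PW^{1/2}$ and $h_{\rm red}=\langle\tilde f,Q\tilde g\rangle$.
4. Return $(\hat f,\hat g)\in\mathcal F_{\hat r}\times\mathcal G_{\hat r}$ minimizing the mean squared loss on $n_3$ training samples plus $\lambda$ times the mean squared distance to $h_{\rm red}$ on $n_4$ samples from $\mathcal D_{1\otimes1}$.

**Theorem 4.** *Under Assumptions 2.1–2.6, there is $q_0\lesssim_\star1$ with the following property. Suppose $p\ge q\ge q_0$,*
$$2\sigma_q^\star\le\tau\le\sigma_1^\star/3,\qquad \mathsf{tail}_2(q)\le q\tau^2,\qquad \mathsf{tail}_2(p)\le\tau^2/q^5,\tag{3.3}$$
*and*
$$n_1\ge p+\frac{q^5B^4\ell_p}{\tau^2},\quad n_2\ge2p^2n_1^2\log\frac{16p^2}{\delta},\quad n_3\ge\frac{B^4\ell_p}{\tau^2},\quad n_4\ge q^4n_1^2n_3 .$$
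*Then, with probability at least $1-\delta$, the rank $\hat r$ is well defined and $\mathcal R(\hat h;\mathcal D_{\rm test})\lesssim_\star q^2\tau^2$.*

*Under Assumption 2.7, let $0<\epsilon\le\sigma_1^\star$ and $q\ge\max\{q_0,\gamma^{-1},6C(1+\gamma^{-1})/\sigma_1^\star\}$. Then $p=q^7$ and $\tau=\max\{2\psi(q),\epsilon/q\}$ satisfy (3.3). Hence sample sizes polynomial in $p,\mathcal M_p,\log(1/\delta),B,\epsilon^{-1}$ give*
$$\mathcal R(\hat h;\mathcal D_{\rm test})\lesssim_\star\epsilon^2+q^2\psi(q)^2 .$$

For polynomial decay this gives the rate $\epsilon^2+C^2q^{-2\gamma}$ of [SGZ23, Theorem 4]. For exponential decay, their statement omits the factor $q^2$. Their proof does incur it, since it substitutes $\tau\ge2Ce^{-\gamma q}$ into a bound containing $q^2\tau^2$. We do not claim the rate without this factor.

### 3.4 Illustrative examples

Let $\mathcal X=\mathcal Y=\{1,2\}$, and let $\mathcal D_{i\otimes j}$ be the point mass at $(i,j)$. Let $\mathcal D_{\rm train}$ be uniform on the three pairs other than $(2,2)$, and let $\mathcal D_{\rm test}=\mathcal D_{2\otimes2}$. Take $r=1$ and $f^\star=g^\star\equiv\sqrt\sigma$ with $\sigma>0$. Then $\sigma_1^\star=\sigma$, all tails vanish, $\kappa_{\rm trn}=3$, and the other constants equal $1$.

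**Example 1: Both terms of (3.1) are needed.** For $t>0$, put $\hat f(1)=\hat g(1)=\sqrt\sigma$ and $\hat f(2)=\hat g(2)=(\sigma+t)/\sqrt\sigma$. Then
$$\hat h-h^\star=\begin{pmatrix}0&t\\ t&2t+t^2/\sigma\end{pmatrix},\qquad \varepsilon=t,\qquad \hat\sigma=\sigma .$$
The test risk is therefore at least $\varepsilon^2+\varepsilon^4/\hat\sigma^2$.

For $\sigma=1$ and small $t$, all hypotheses of the printed theorem hold with $\alpha=1$, $\epsilon_{\rm trn}=t$ and $\epsilon_{1\otimes1}=t^2$. Yet $\Phi=2t^4+t^8$, while the test risk is at least $4t^2$.

**Example 2: The conditioning threshold.** Let $\sigma=1$, $\hat f\equiv1-t$ and $\hat g\equiv1$, with $0<t<1$. We may take $\epsilon_{1\otimes1}=t$, and $\hat\sigma=1-t$, so Theorem 2(b) is an equality. The printed threshold, with $\alpha=(1-t^2)^{-1}$, would give the false inequality $(1-t)^2\ge1-t^2$.

## 4 Proof of the Meta-Theorem

Write $\kappa=\kappa_{\rm cov}$. Until the proof of part (b), assume $\hat\sigma>0$, so that $F$ and $G$ are invertible. By Assumption 2.2, $\varepsilon^2\le\kappa_{\rm trn}\epsilon_{\rm trn}^2<\infty$.

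### 4.1 Reformulation in terms of operators

Define $A_i:\mathcal H\to L^2(\mathcal D_{\mathcal X,i})$ and $B_j:\mathcal H\to L^2(\mathcal D_{\mathcal Y,j})$ by
$$A_iv=\langle f^\star(\cdot),v\rangle,\qquad B_jv=\langle g^\star(\cdot),v\rangle .$$
Define $\hat A_i$ and $\hat B_j$ on $\mathbb R^r$ in the same way from $\hat f$ and $\hat g$. Thus $\hat A_1^\top\hat A_1=F$ and $\hat B_1^\top\hat B_1=G$.

All of these operators are Hilbert–Schmidt. For $A_i$ and $B_j$ this follows from Assumptions 2.3 and 2.4. For $\hat A_2$ it follows from $\lambda_{\min}(G)\,\mathbb E_{\mathcal D_{\mathcal X,2}}\|\hat f\|^2\le\mathbb E_{\mathcal D_{2\otimes1}}\hat h^2<\infty$, and $\hat B_2$ is handled symmetrically.

The error operator $E_{ij}:=\hat A_i\hat B_j^\top-A_iB_j^\top$ has kernel $\hat h-h^\star$. Therefore
$$\|E_{ij}\|_F^2=\mathcal R(\hat h;\mathcal D_{i\otimes j}).$$

Assumption 2.3 says that $\|A_2v\|\le\sqrt\kappa\,\|A_1v\|$ for all $v$. So $A_1v\mapsto A_2v$ is a well-defined linear map of norm at most $\sqrt\kappa$. Extend it by continuity to the closure of the range of $A_1$, and by zero on the orthogonal complement. Doing the same for $B_1,B_2$, we obtain operators $L$ and $R$ with
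$$A_2=LA_1,\qquad B_2=RB_1,\qquad \|L\|_{\rm op},\|R\|_{\rm op}\le\sqrt\kappa .\tag{4.1}$$

### 4.2 Error decomposition

The defects of the learned embeddings in the relations (4.1) are
$$U:=\hat A_2-L\hat A_1,\qquad V:=\hat B_2-R\hat B_1 .$$
The ground truth has no defect, so its contribution cancels in the following identities:
$$U\hat B_j^\top=E_{2j}-LE_{1j}\quad(j=1,2),\qquad \hat A_1V^\top=E_{12}-E_{11}R^\top .\tag{4.2}$$
Substituting the first of these into $UV^\top=U\hat B_2^\top-U\hat B_1^\top R^\top$ gives
$$\boxed{\,E_{22}=LE_{12}+E_{21}R^\top-LE_{11}R^\top+UV^\top\,}\tag{4.3}$$
The first three terms have total Hilbert–Schmidt norm at most $(2\sqrt\kappa+\kappa)\varepsilon\le3\kappa\varepsilon$.

For the last term, (4.2) yields
$$\|UG^{1/2}\|_F=\|U\hat B_1^\top\|_F\le2\sqrt\kappa\,\varepsilon,\qquad \|F^{1/2}V^\top\|_F=\|\hat A_1V^\top\|_F\le2\sqrt\kappa\,\varepsilon .$$
Now factor
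$$UV^\top=(UG^{1/2})\,(F^{1/2}G^{1/2})^{-1}\,(F^{1/2}V^\top).$$
By the definition of $\hat\sigma$, the middle $r\times r$ matrix has operator norm $1/\hat\sigma$. Hence
$$\|E_{22}\|_F\le3\kappa\varepsilon+\frac{4\kappa\varepsilon^2}{\hat\sigma}.\tag{4.4}$$

### 4.3 Concluding the proof of Theorem 2

**Part (a).** By Assumption 2.2 and (4.4),
$$\mathcal R(\hat h;\mathcal D_{\rm test})\le\kappa_{\rm tst}\big(3\varepsilon^2+\|E_{22}\|_F^2\big)\le\kappa_{\rm tst}\Big(3\varepsilon^2+18\kappa^2\varepsilon^2+\frac{32\kappa^2\varepsilon^4}{\hat\sigma^2}\Big).$$
This implies (3.1). Inserting $\varepsilon^2\le\kappa_{\rm trn}\epsilon_{\rm trn}^2$ and $\hat\sigma^2\ge(\sigma_r^\star)^2/\alpha$ gives (3.2).

**Part (b).** We use one elementary observation.

**Lemma 4.1.** *Let $A,A'$ be Hilbert–Schmidt operators with $A^\top A=A'^\top A'=\Sigma$, and let $P_k$ project onto $k$ leading eigenvectors of $\Sigma$. Then the nonzero singular values of $AA'^\top$ are the nonzero eigenvalues of $\Sigma$, and $AP_kA'^\top$ is a rank-$k$ truncated SVD of $AA'^\top$.*

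*Proof.* Let $e_i$ be orthonormal eigenvectors for the positive eigenvalues $s_i$ of $\Sigma$. The families $u_i=Ae_i/\sqrt{s_i}$ and $v_i=A'e_i/\sqrt{s_i}$ are orthonormal, and both operators vanish on $\ker\Sigma$. So $AA'^\top=\sum_i s_iu_iv_i^\top$, and $AP_kA'^\top$ is the sum over $i\le k$. ∎

For $k\ge r$, the operator $A_1P_k^\star B_1^\top$ has kernel $h_k^\star$. By the lemma, its $r$-th singular value is $\sigma_r^\star$. The polar decompositions of $\hat A_1$ and $\hat B_1$ show that $\sigma_r(\hat A_1\hat B_1^\top)=\sigma_r(F^{1/2}G^{1/2})=\hat\sigma$. Weyl's inequality now gives $\hat\sigma\ge\sigma_r^\star-\|\hat h-h_k^\star\|_{1\otimes1}$. Optimizing over $k\ge r$ completes the proof. ∎

## 5 Conclusion

The main risk bound follows from the identity (4.3). Extrapolation costs a constant multiple of the observed error, plus a second-order term governed by the conditioning of the predictor. The spectrum of the ground truth matters only for whether an accurate, well-conditioned predictor can be learned. It would be interesting to find similar identities for coverage patterns with more than four blocks.

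## Appendix A. Detailed Related Work

**Completing a missing block.** The formula $M_{22}=M_{21}M_{11}^\dagger M_{12}$ underlies skeleton approximation [GTZ97] and structured matrix completion [CCZ16]. Perturbations of it give the guarantees of [SSXY20] and [NGSZA23, Lemma B.2]. The latter assumes a ground truth of exact finite rank. Jung et al. [J+26] carry this line of work over to flow matching.

**Perturbation of CUR decompositions.** The closest antecedent of (4.4) is due to Hamm and Huang [HH21, Theorem 4.2 and Corollary 4.3]. For a low-rank matrix plus noise, they bound the CUR error by first-order terms weighted by interpolation coefficients, plus second-order terms weighted by the norm of the perturbed core's pseudoinverse. The shape of (4.4) is therefore not new.

Our observation is that Assumption 2.3 supplies bounded interpolation operators for the *untruncated* ground truth. The learned predictor can then be treated as the perturbed matrix, and the two ranks need not match. The construction of $L$ and $R$ is the standard proof of Douglas's lemma [Dou66].

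**Truncated SVD.** The proof in Appendix B is Federer's argument for the Lipschitz continuity of nearest-point maps [Fed59, Theorem 4.8], applied to operators of rank at most $k$. See [Luk11] for the prox-regularity of this set and [BV21] for the local sensitivity of low-rank approximation.

**Learning guarantees.** The algorithms, the rank-selection argument and the outline of Appendix C come from [SGZ23]. They interpret the ridge $\mu I$ as noise added to the embeddings. The padding in Step 1 below is a variant of that device which also absorbs the error in the estimated covariances.

## Appendix B. Proof of Theorem 1

We use the Eckart–Young theorem: every rank-$k$ truncated SVD of a Hilbert–Schmidt operator is a nearest operator of rank at most $k$ in the norm $\|\cdot\|_F$. Put
$$N=M-M_{[k]},\qquad \hat N=\hat M-\hat M_{[k]},\qquad D=\hat M_{[k]}-M_{[k]} .$$

Eckart–Young for $\hat M$ gives $\|\hat N\|_F\le\|\hat N+D\|_F$. Equivalently, $\langle\hat N,D\rangle\ge-\frac12\|D\|_F^2$.

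If $\delta_k<1$, let $t=1/(1-\delta_k)$. Since $t\sigma_{k+1}(M)=\sigma_k(M)$, the operator $M_{[k]}$ is also a truncated SVD of $M_{[k]}+tN$. So $\|tN\|_F\le\|tN-D\|_F$, or equivalently $\langle N,D\rangle\le\frac{1-\delta_k}{2}\|D\|_F^2$. This last inequality also holds if $\delta_k=1$, since then $N=0$.

Because $\hat M-M=D+\hat N-N$,
$$\|\hat M-M\|_F\|D\|_F\ge\langle\hat M-M,D\rangle\ge\Big(1-\frac12-\frac{1-\delta_k}{2}\Big)\|D\|_F^2=\frac{\delta_k}{2}\|D\|_F^2 .\qquad∎$$

## Appendix C. Analysis of the Algorithms

### C.1 Least squares over a finite class

We recall a standard estimate. Let $(w_i,z_i)_{i\le n}$ be independent copies of $(w,z)$, and put $h_0(w)=\mathbb E[z\mid w]$. Let $\mathcal C$ be a finite class of functions, and suppose that $z$ and all $h\in\mathcal C$ are bounded by $K$ in absolute value.

The variable $(h-z)^2-(h_0-z)^2=(h-h_0)(h+h_0-2z)$ has mean $e(h):=\mathbb E(h-h_0)^2$. Its absolute value is at most $4K^2$, and its second moment is at most $16K^2e(h)$. Let $\hat e(h)$ be its sample mean. Bernstein's inequality, a union bound and AM–GM give, with probability at least $1-\delta$,
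$$|\hat e(h)-e(h)|\le\tfrac12e(h)+\zeta\quad\text{for all }h\in\mathcal C,\qquad \zeta=\frac{cK^2\log(2|\mathcal C|/\delta)}{n},\tag{C.1}$$
where $c$ is an absolute constant.

On this event, any minimizer $\hat h$ of $\hat e$ satisfies $e(\hat h)\le3\min_{\mathcal C}e+4\zeta$. The same conclusion holds for a positively weighted sum of two such objectives, with the weighted sum of the two values of $\zeta$, by adding the inequalities (C.1).

By Lemma 4.1, $\mathcal R(h_k^\star;\mathcal D_{1\otimes1})=\mathsf{tail}_2(k)$. Assumption 2.5 then gives
$$\mathcal R(h_k^\star;\mathcal D_{\rm train})\le\kappa_{\rm apx}\,\mathsf{tail}_2(k).\tag{C.2}$$

### C.2 Proof of Theorem 3

By (C.1) and (C.2), we may take $\epsilon_{\rm trn}^2\lesssim_\star\mathsf{tail}_2(r)+B^4\ell_r/n$. Insert this into (3.2), and use
$$\mathsf{tail}_2(r)\le\mathsf{tail}_1(r)^2,\qquad \mathsf{tail}_2(r)\le\sigma_r^\star\,\mathsf{tail}_1(r).$$
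The rates follow from $\mathsf{tail}_1(r)\le\int_r^\infty\psi$. ∎

### C.3 Proof of Theorem 4

We use (C.1) three times and a covariance estimate once, each with failure probability $\delta/4$. The constant $q_0\ge3$ is chosen so that the two bounds by $\tau/4$ below hold.

**Step 1: Pad the embeddings to match the estimated covariances.** Let $\tilde A,\tilde B$ be the operators of $\tilde f,\tilde g$ under $\mathcal D_{\mathcal X,1},\mathcal D_{\mathcal Y,1}$, as in Section 4.1. By (C.1), (C.2) and coverage,
$$\|\tilde A\tilde B^\top-A_1B_1^\top\|_F^2\lesssim_\star\mathsf{tail}_2(p)+B^4\ell_p/n_1\le2\tau^2/q^5 .$$

By Hoeffding's inequality and the choice of $n_2$, all $2p^2$ empirical second moments lie within $\mu/p$ of their means, with probability at least $1-\delta/4$. Then $X-\tilde A^\top\tilde A$ and $Y-\tilde B^\top\tilde B$ lie between $0$ and $2\mu I$. Define
$$\bar A=\begin{pmatrix}\tilde A\\(X-\tilde A^\top\tilde A)^{1/2}\end{pmatrix},\qquad \bar B=\begin{pmatrix}\tilde B\\(Y-\tilde B^\top\tilde B)^{1/2}\end{pmatrix},\qquad M^\star=\begin{pmatrix}A_1B_1^\top&0\\0&0\end{pmatrix}.$$
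Now $\bar A^\top\bar A=X$ and $\bar B^\top\bar B=Y$ exactly.

The three added blocks of $\bar M:=\bar A\bar B^\top$ have total squared norm at most $4\mu B^2+4p\mu^2\le8B^4/n_1$. So $\xi:=\|\bar M-M^\star\|_F$ satisfies $\xi^2\lesssim_\star\tau^2/q^5$. In particular, $\xi\le\tau/4$ for $q\ge q_0$.

Direct multiplication gives $WYW=X$, so $\bar AW^{-1/2}$ and $\bar BW^{1/2}$ both have Gram matrix $\Sigma$. By Lemma 4.1, $s_i=\sigma_i(\bar M)$. By Weyl's inequality, $|s_i-\sigma_i^\star|\le\tau/4$ for all $i$.

**Step 2: The selected rank.** By (3.3), $s_1\ge11\tau/4>e\tau$ and $s_q<\tau$. Let $m<q$ be the last index with $s_m\ge\tau$. Provisionally set $\hat r=0$ if no index passes the algorithm's test. Each $i$ with $\hat r<i\le m$ fails the gap condition, so
$$s_{\hat r+1}\le(1-1/q)^{-(q-1)}s_{m+1}<e\tau .$$
This rules out $\hat r=0$. It follows that
$$\sigma_{\hat r}^\star\ge3\tau/4,\qquad \sigma_{\hat r+1}^\star\le3\tau,\qquad \mathsf{tail}_2(\hat r)\le9q\tau^2+\mathsf{tail}_2(q)\le10q\tau^2 .\tag{C.3}$$

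**Step 3: The reduced predictor.** By Lemma 4.1, $\bar M_{[\hat r]}=\bar AQ\bar B^\top$, whose top-left block has kernel $h_{\rm red}$. Likewise, $M^\star$ has a rank-$\hat r$ truncated SVD whose top-left block has kernel $h_{\hat r}^\star$. By construction, the relative gap of $\bar M$ at $\hat r$ is at least $1/q$. Theorem 1 therefore gives
$$\|h_{\rm red}-h_{\hat r}^\star\|_{1\otimes1}^2\le4q^2\xi^2\lesssim_\star\tau^2/q^3 .\tag{C.4}$$

Since $\mu I\preceq X,Y\preceq2B^2I$, we also have $\mu\|Q\|_{\rm op}\le\|\bar AQ\bar B^\top\|_{\rm op}=s_1\le2B^2$. Thus $|h_{\rm red}|\le2n_1B^2$.

**Step 4: Distillation.** Condition on the first two samples. Apply (C.1) to the two losses in the final objective, with $K=B^2$ and $K=2n_1B^2$ respectively. Comparing $\hat h$ with $h_{\hat r}^\star$ and using (C.2)–(C.4) gives
$$\mathcal R(\hat h;\mathcal D_{\rm train})+q^4\|\hat h-h_{\rm red}\|_{1\otimes1}^2\lesssim_\star\mathsf{tail}_2(\hat r)+q\tau^2+\frac{B^4\ell_p}{n_3}+\frac{q^4n_1^2B^4\ell_p}{n_4}\lesssim_\star q\tau^2 .$$

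Hence $\varepsilon^2\lesssim_\star q\tau^2$. Together with (C.4), the display also gives $\|\hat h-h_{\hat r}^\star\|_{1\otimes1}^2\lesssim_\star\tau^2/q^3$, so we may take $\epsilon_{1\otimes1}\le\tau/4$ for $q\ge q_0$. Theorem 2(b) and (C.3) yield $\hat\sigma\ge\tau/2$. Then (3.1) gives $\mathcal R(\hat h;\mathcal D_{\rm test})\lesssim_\star q^2\tau^2$.

**Step 5: The decay regimes.** In both regimes, for $k\ge1/\gamma$, the function $k\psi(k)$ is nonincreasing and $\mathsf{tail}_2(k)\le\int_k^\infty\psi^2\le k\psi(k)^2$. With $p=q^7$ and $\tau\ge2\psi(q)$, this gives
$$\mathsf{tail}_2(q)\le q\tau^2,\qquad \mathsf{tail}_2(p)\le\frac{(q\psi(q))^2}{p}\le\frac{\tau^2}{q^5}.$$
Finally, $\psi(q)\le C(1+\gamma^{-1})/q\le\sigma_1^\star/6$ and $\epsilon/q\le\sigma_1^\star/3$. So $2\sigma_q^\star\le\tau\le\sigma_1^\star/3$, and (3.3) holds. Since $\tau\ge\epsilon/q$, the required sample sizes are polynomial in the stated quantities. ∎
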